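\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vz}{{\mathbf z}}
\newcommand{\vw}{{\mathbf w}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vj}{{\mathbf j}}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\M}{{\cal M}}
\newcommand{\ii}{{\mathrm i}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title{On Sharpness of Error Bounds for Neural Networks with General Activation Functions and Unrestricted Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error of best approximation by single hidden layer networks with $n$ neurons and $d$ inputs is bounded by a modulus of smoothness with step size $n^{-1/d}$. For the logistic function and for truncated powers, Goebbels showed that this bound is sharp up to a logarithm along a subsequence of widths. We prove such sharpness for two large classes of activation functions that include GELU, the error function, the inverse tangent, ELU, SiLU and Mish. No restriction is placed on the weights. For GELU and the error function in $d\geq2$ variables, this replaces the exponent $r/(d-1)$ of the known lower bound by the optimal exponent $r/d$. In Lipschitz classes, one counterexample satisfies the lower bound for every $n$. Derivatives are covered simultaneously, which proves a conjecture of Goebbels. The main tool is a piecewise rational substitute for a network, obtained from a linear differential equation along a random line.
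\end{abstract}

\section{Introduction}

Given an activation function $\sigma:\R\to\R$, networks with $d$ inputs and $n$ neurons in one hidden layer realize the functions in
$$
\M_n:=\M_{n,\sigma}:=\Big\{\sum_{k=1}^n a_k\sigma(\vw_k\cdot\vx+c_k): a_k,c_k\in\R,\ \vw_k\in\R^d\Big\}.
$$
If $\sigma$ is smooth and not a polynomial on some interval, functions with $r$ derivatives are approximated from $\M_n$ with order $n^{-r/d}$. Whether this exponent is best possible depends on $\sigma$. For $d\geq 2$, Maiorov \cite{Ma} proved the lower bound $n^{-r/(d-1)}$ in $L^2$ for arbitrary sums of ridge functions, and Maiorov and Pinkus \cite{MP} constructed an analytic sigmoid function that attains it.

Maiorov and Meir \cite{MM} obtained the lower bound $(n\log n)^{-r/d}$ on Sobolev balls for the logistic function and for splines. For the logistic function and truncated powers, Goebbels \cite[Theorems 3.3 and 3.4]{G} constructed single counterexamples $f_\omega$ with
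\begin{equation}\label{old}
\omega_r(f_\omega,\delta)=O(\omega(\delta^r)),\qquad
E(\M_n,f_\omega)\neq o\big(\omega\big((n\log n)^{-r/d}\big)\big).
\end{equation}
He conjectured a version for the simultaneous approximation of derivatives by logistic networks. These results rest on an algebraic fact: the values of the networks on a grid are piecewise rational functions of suitable parameters, cf.\ Bartlett and Williamson \cite{BW}.

No such description is available for activation functions defined by integrals, such as GELU or the error function. The VC dimension bound $O(n^4)$ of Karpinski and Macintyre \cite{KM}, combined with \cite{MR}, only leads to the lower bound $n^{-4r/d}$. For one input one can count zeros instead, see \cite{G1} for the inverse tangent and \cite{KMV} for zeros of sums of Gaussians. Entropy arguments as in Petrova and Wojtaszczyk \cite{PW} need bounds on the weights. Thus, for GELU or the error function with $d\geq2$ and arbitrary weights, the best lower bound that we know of is Maiorov's. One cannot simply replace $\sigma$ by a rational approximation, because a network of moderate size may be a sum of arbitrarily large terms that cancel.

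Our main result, Theorem \ref{main}, improves (\ref{old}) in three ways.
\begin{itemize}
\item It holds for the two classes of activation functions defined in Section \ref{secnot}. They contain GELU and all the examples named in \cite{G}.
\item For Lipschitz classes, the lower bound holds for every $n$ and in all $L^p$-norms, for one and the same function.
\item It holds for all derivatives up to a given order at once. This proves the conjecture in \cite[Section 4]{G}.
\end{itemize}
The logarithmic factor is not removed. Lower bounds for every $n$ without prescribed smoothness were given by Almira et al.\ \cite{Al}. Lower bounds for simultaneous approximation by deep piecewise polynomial networks appear in \cite{ZS}.

Most of the work is done in Section \ref{secsub}. We show that at most points a network is exponentially close, relative to its own norm, to a piecewise rational function of $O(n)$ parameters whose degree is polynomial in $n$. The proof combines several classical ideas. These are the factorization of differential operators by Wronskians \cite{Po}, the use of Wronskians with few zeros \cite{VP}, inequalities of Tur\'an type (cf.\ \cite{Na}), and analytic continuation by truncated Taylor series (cf.\ \cite{Ho}). In Section \ref{secsharp} we count sign vectors as in \cite{MM}, and use a random series in place of the uniform boundedness principle.

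\section{Notation and Direct Estimates}\label{secnot}

Let $\Omega\subset\R^d$ be non-empty, open and bounded, and let $Q:=[0,1]^d$. As in \cite{G}, we put $X^p(\Omega):=L^p(\Omega)$ for $1\leq p<\infty$ and $X^\infty(\Omega):=C(\overline\Omega)$. The distance from $f$ to $\M_n$ in this space is $E(\M_n,f)_{p,\Omega}$. The modulus $\omega_r(f,\delta)_{p,\Omega}$ is the supremum of the norms of the $r$th differences of $f$ with steps of length at most $\delta$. We abbreviate
$$h_n:=(n[1+\log_2 n])^{-1/d}.$$

The following bounds are the ones to be shown sharp. They are not used in the proofs of the lower bounds.

\begin{theorem}[Direct Estimates, {\cite[Theorems 2.1 and 2.2]{G}}]\label{direct}
Let $\Omega$ be a bounded Lipschitz domain and $n\geq4^d$. If $\sigma$ is infinitely differentiable and not a polynomial on some open interval, then
$$E(\M_n,f)_{p,\Omega}\leq C\omega_r(f,n^{-1/d})_{p,\Omega},\qquad f\in X^p(\Omega).$$
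If $\sigma\in C^\infty(\R)$ is not a polynomial, $f\in C^k(\R^d)$ is supported in $\overline\Omega$, and $|\alpha|\leq\min\{k,n^{1/d}-1\}$, then
$$\inf_{g\in\M_n}\|\partial^\alpha(f-g)\|_{C(\overline\Omega)}\leq
Cn^{-(k-|\alpha|)/d}\max_{|\beta|=k}\omega_1(\partial^\beta f,n^{-1/d})_{\infty,\Omega}.$$
\end{theorem}

All activation functions below are continuous. Finitely many \emph{knots} divide $\R$ into open intervals, called \emph{pieces}. The data in the next two definitions may depend on the piece.

We say that $\sigma$ is of \emph{type E} if on each piece
$$\sigma(t)=\frac{P_1(t,e^{q_1(t)},\dots,e^{q_l(t)})}{P_2(t,e^{q_1(t)},\dots,e^{q_l(t)})}$$
with complex polynomials $P_1,P_2,q_1,\dots,q_l$ and a denominator without zeros on the piece. Examples are splines, the logistic function, $\tanh$, ELU, the Gaussian, the sine, SiLU $t/(1+e^{-t})$ and Mish $t\tanh(\log(1+e^t))$.

We say that $\sigma$ is of \emph{type P} if there is $s\in\N$ such that on each piece $\sigma$ is analytic and satisfies an equation of Pearson's kind,
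\begin{equation}\label{pearson}
\sigma^{(s+1)}=\rho\,\sigma^{(s)},\qquad \rho(t)=\rho_0(t)+\sum_{j}\frac{\gamma_j}{t-\zeta_j}.
\end{equation}
Here $\rho$ is a real rational function whose (possibly complex) poles lie outside the piece, and $\rho_0$ is a non-increasing real affine function. Examples are:
$$
\begin{array}{l|c|l}
\sigma(t)&s&\sigma^{(s)}(t)\text{ up to a constant factor}\\ \hline
\text{GELU, }\ \frac t2\big(1+\operatorname{erf}(t/\sqrt2)\big)&2&(2-t^2)e^{-t^2/2}\\
\operatorname{erf}(t)&1&e^{-t^2}\\
\frac12+\frac1\pi\arctan(t)&1&(1+t^2)^{-1}\\
t/\sqrt{1+t^2}&1&(1+t^2)^{-3/2}\\
\text{squareplus, }\ \frac12\big(t+\sqrt{t^2+4}\big)&2&(4+t^2)^{-3/2}\\
\max\{0,t\}^\gamma,\ \gamma>0&1&t^{\gamma-1}\text{ for }t>0,\quad 0\text{ for }t<0
\end{array}
$$
If $\sigma\in C^1(\R)$ is of one of the two types, then $\sigma'$ is of the same type. This is clear for type E. For type P, if $\rho\not\equiv0$, replace $\rho$ by $\rho+\rho'/\rho$ and add the real zeros of $\rho$ to the knots.

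A function $\Phi:\R^L\to\R$ has \emph{format} $(L,D)$ if there are at most $D$ real polynomials of degree at most $D$ with the following property. On each set where their signs in $\{-1,0,1\}$ are fixed, $\Phi$ is a quotient of real polynomials of degree at most $D$. A quotient is given the value $0$ where its denominator vanishes. The next lemma is the usual two-stage count, cf.\ \cite{BMM}.

\begin{lemma}[Sign Vectors]\label{signs}
Let $\Phi_1,\dots,\Phi_N$ have format $(L,D)$, $L\geq2$, and let $z_1,\dots,z_N\in\R$. Then $(\operatorname{sign}(\Phi_j(\vp)-z_j))_{j=1}^N$ takes at most $(100ND^2)^{2L}$ values for $\vp\in\R^L$.
\end{lemma}
\begin{proof}
By the theorem of Warren and Pollack--Roy \cite[Theorem 6.2.1]{Mat}, $M\geq L$ polynomials of degree at most $D$ in $L\geq 2$ variables have at most $(50DM/L)^L$ sign vectors. Hence $(50DM)^L$ is a bound for every $M\geq1$. So the defining polynomials of all $\Phi_j$ give at most $(50ND^2)^L$ sets. On each of them $\Phi_j=A_j/B_j$, and the vector in question is determined by the signs of the $2N$ polynomials $B_j$ and $A_j-z_jB_j$.
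\end{proof}

\section{Rational Substitutes for Networks}\label{secsub}

In this section, constants depend only on $\sigma$ and $d$, and $n$ is sufficiently large. For $m\in\N$ and $\xi\in Q$ we use the shifted grid
\begin{equation}\label{grid}
\vx_\vj:=(\vj+\xi)/m,\qquad \vj\in\{0,\dots,m-1\}^d.
\end{equation}
For type E, the substitution of Bartlett and Williamson \cite{BW} suffices.

\begin{lemma}[Type E]\label{typeE}
Let $\sigma$ be of type E, $m\leq n^2$ and $\xi\in Q$. There are functions $\Phi_\vj$ of format $(Cn,n^C)$ such that for each $g\in\M_n$ some $\vp$ satisfies $g(\vx_\vj)=\Phi_\vj(\vp)$ for all $\vj$.
\end{lemma}
\begin{proof}
For each of the finitely many exponents $q$, the number $q(\vw_k\cdot\vx_\vj+c_k)$ is a polynomial of bounded degree in $\vj$. Therefore
$$\exp q(\vw_k\cdot\vx_\vj+c_k)=\prod_{|\beta|\leq\deg q}(z_{k,q,\beta})^{\vj^\beta}$$
with complex numbers $z_{k,q,\beta}$ independent of $\vj$. Let $\vp$ consist of the weights and of the real and imaginary parts of these numbers. Once the position of each $\vw_k\cdot\vx_\vj+c_k$ relative to the knots is fixed, $g(\vx_\vj)$ is a rational function of $\vp$ of degree $n^{O(1)}$. Taking its real part at most doubles the degree.
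\end{proof}

For type P we need a lemma on differential equations. Analytic functions $y_1,\dots,y_K$ form a \emph{chain} with (analytic) \emph{rates} $\nu_1,\dots,\nu_K$ if
$$y_j'=\nu_jy_j+y_{j+1},\qquad 1\leq j\leq K,\qquad y_{K+1}:=0.$$
Multiplying a chain by $e^{ct}$ adds $c$ to all rates. It is essential that the estimates below do not depend on the size of the numbers $\Lambda_j$.

\begin{lemma}[Chains]\label{chain}
Given a chain, $\kappa\geq3$ and $\Lambda_1,\dots,\Lambda_K\geq1$, put
$$U_j:=\kappa^{j-1}|y_j|/(\Lambda_1\cdots\Lambda_{j-1}).$$
\begin{enumerate}
\item[(a)] Suppose that $\operatorname{Re}(e^{\ii\vartheta}\nu_j)\leq-\Lambda_j/\kappa$ on a segment that starts at $t_0$ and has direction $e^{\ii\vartheta}$. Then $U_j\leq\max\{U_j(t_0),\sup U_{j+1}\}$ on it. In particular, if the hypothesis holds for all $j>s$, then $\max_{j>s}U_j$ is largest at $t_0$.
\item[(b)] If all rates are real on $[0,1]$ with $-\kappa\Lambda_j\leq\nu_j\leq-\Lambda_j/\kappa$, then, with an absolute constant $C$,
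$$\max_jU_j(1)\leq\kappa^{CK^2}\int_0^1|y_1(t)|\,dt.$$
\end{enumerate}
\end{lemma}
\begin{proof}
We use the formula
\begin{equation}\label{voc}
y_j(t)=e^{\int_{t_0}^t\nu_j}y_j(t_0)+\int_{t_0}^te^{\int_\tau^t\nu_j}y_{j+1}(\tau)\,d\tau.
\end{equation}
It gives $U_j(t)\leq\lambda U_j(t_0)+(1-\lambda)\sup U_{j+1}$ with $\lambda=e^{-\Lambda_j|t-t_0|/\kappa}$. This proves (a).

For (b), real and imaginary parts are chains, so we may assume that the $y_j$ are real. Let $m_j(h)$ be the supremum of $\min_JU_j$ over closed intervals $J\subset[0,1]$ of length $h$. Clearly $m_1(h)\leq h^{-1}\int_0^1|y_1|$. In an interval $J$ of length $3h$, choose $t_0<t$ in the two outer thirds with $U_j(t_0),U_j(t)\leq m_j(h)$. If $y_{j+1}$ has no zero in $J$, then (\ref{voc}) yields
$$|y_j(t)|+|y_j(t_0)|\geq\min_J|y_{j+1}|\int_0^he^{-\kappa\Lambda_j\tau}d\tau\geq\frac{h}{2\kappa\Lambda_j}\min_J|y_{j+1}|.$$
Hence $m_{j+1}(3h)\leq4\kappa^2h^{-1}m_j(h)$, and by iteration
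$$m_j(1/K)\leq B:=(4\kappa^2K3^K)^K\int_0^1|y_1|,\qquad 1\leq j\leq K.$$
Choose $t_j\in[\frac{K-j}K,\frac{K-j+1}K]$ with $U_j(t_j)\leq B$. Then $t_K\leq\dots\leq t_1$. By (a) and downward induction on $j$, we get $U_j\leq B$ on $[t_j,1]$.
\end{proof}

\begin{theorem}[Type P]\label{typeP}
Let $\sigma$ be of type P. There are functions $\Phi_{\vx,\vz,\theta}$ of format $(Cn,n^C)$, indexed by $\vx,\vz\in Q$ and $\theta\in[\frac\pi{12},\frac\pi6]$, with the following property. For almost all inner weights $(\vw_k,c_k)_{k=1}^n$ and all $a_1,\dots,a_n$, the corresponding network $g$ has parameter vectors $\vp(g,\vz)$, independent of $\vx$ and $\theta$, such that
\begin{equation}\label{subst}
|g(\vx)-\Phi_{\vx,\vz,\theta}(\vp(g,\vz))|\leq e^{-n}\|g\|_{L^1(Q)}
\end{equation}
holds outside an event of probability $C/n$. Here $\vx,\vz,\theta$ are independent and uniformly distributed.
\end{theorem}

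\begin{proof}
We restrict $g$ to the line through $\vx$ and $\vz$. Neurons that vary very fast near $\vx$ will be replaced by polynomials. The remaining function satisfies a differential equation with moderate rational coefficients, which we solve from $\vz$ to $\vx$. The initial values at $\vz$ serve as additional parameters.

\medskip\noindent\emph{Step 1: Branches of $\sigma$.}
Let $\cal P$ be the set of poles of the functions $\rho$ of all pieces. Add $0$ and the real parts of these poles to the knots. The vertical lines through the knots cut $\mathbb C$ into open strips, the outer two being half-planes. The set $\cal P$ cuts these lines into finitely many arcs.

Consider a ray, or a polygonal path with two edges, that starts on the real axis, avoids $\cal P$, and has its vertices in the strips. Its \emph{route} consists of the initial strip and the list of arcs crossed. There are only finitely many routes. By (\ref{pearson}), the germ of $\sigma$ at the initial point can be continued along the path. The strips are simply connected and free of poles, so the result is a holomorphic function on the final strip that depends only on the route. We call it the \emph{branch} of the route.

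Put $\ve:=(\vz-\vx)/|\vz-\vx|$, $\eta:=n^{-20}$, $t^*:=|\vz-\vx|/\eta$, and
$$u(t):=g(\vx+\eta t\ve)=\sum_{k=1}^na_k\sigma(\ell_k(t)),\qquad \ell_k(t):=v_kt+b_k,$$
where $v_k:=\eta\,\vw_k\cdot\ve$ and $b_k:=\vw_k\cdot\vx+c_k$. Let $\Gamma$ be the polygonal path from $0$ via $\frac12t^*(1+\ii\tan\theta)$ to $t^*$. Its edges lie on the lines
$${\cal L}_0:=e^{\ii\theta}\R,\qquad{\cal L}_1:=t^*+e^{-\ii\theta}\R.$$

For fixed $\vx\neq\vz$, the linear map from the inner weights to $(v,b)\in\R^{2n}$ is onto. By Fubini's theorem we may therefore disregard finitely many proper algebraic subsets of the $(v,b)$-space. This is the only reason for the words ``almost all'' in the statement. In particular, we assume that $v_k\neq0$ and that none of $\ell_k(0)$, $\ell_k(t^*/2)$, $\ell_k(t^*)$ is a knot.

\medskip\noindent\emph{Step 2: Slow and fast neurons.}
Let $\sigma_k$ be the germ of $\sigma$ at $b_k$. With $\rho$ and $\rho_0$ taken from the piece containing $b_k$, put
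$$\lambda_k:=v_k\,\rho\circ\ell_k,\qquad\mu_k:=v_k\,\rho_0\circ\ell_k.$$
Then $\mu_k$ is a non-increasing real affine function, and $\lambda_k-\mu_k$ is a sum of terms $\gamma_j/(t-\ell_k^{-1}(\zeta_j))$. Let $l\in\{1,\dots,n+1\}$ be the least number such that no $|\mu_k(0)|$ lies in $(4ln^3,4(l+1)n^3]$. This divides the neurons into the sets
$$I_0:=\{k:|\mu_k(0)|\leq4ln^3\},\qquad I_\pm:=\{k:\pm\mu_k(0)>4(l+1)n^3\}.$$

For $k\in I_-$, continue $\sigma_k$ along the ray $\ell_k(e^{\ii\theta}[0,\infty))$, which almost surely avoids $\cal P$. The $s$th derivative of the resulting branch is a multiple of $\exp(\int\rho_0)\prod_j(z-\zeta_j)^{\gamma_j}$. It decays exponentially as $z\to\infty$ in the sector $|\arg(z/v_k)|\leq\pi/5$. Indeed, either $\rho_0$ has negative slope, or it is a constant with $v_k\rho_0<0$. Hence there is a polynomial $\pi_k$ of degree less than $s$, determined by the route, such that the branch minus $\pi_k$ and its first $s$ derivatives tend to zero in this sector. For $k\in I_+$, define $\pi_k$ in the same way with the opposite ray. Near $t=0$ we have $u=u_0+u_-+u_+$, where
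$$u_\pm:=\sum_{k\in I_\pm}a_k(\sigma_k-\pi_k)\circ\ell_k,\qquad
u_0:=\sum_{k\in I_0}a_k\sigma_k\circ\ell_k+\sum_{k\notin I_0}a_k\pi_k\circ\ell_k.$$
These three functions may be complex-valued.

\medskip\noindent\emph{Step 3: Three chains.}
Let $\phi_k\not\equiv0$ solve $\phi_k'=\lambda_k\phi_k$. The $s$th derivative of $u_0$, $u_-$ or $u_+$ is a linear combination of the $\phi_k$ with $k$ in the corresponding set $I$. The Wronskian of $\phi_{k_1},\dots,\phi_{k_j}$ equals $\phi_{k_1}\cdots\phi_{k_j}R_j$, where
$$R_j:=\det\big((\partial_t+\lambda_{k_q})^{i-1}1\big)_{i,q=1}^j$$
is a real rational function of $(t,v,b)$. Run through $I$ in increasing order. Retain an index if the determinant formed from it and the indices retained before is not the zero function of $(t,v,b)$. This gives indices $k_1,\dots,k_{K-s}$ and determinants $R_0:=1,R_1,\dots,R_{K-s}$, where $K\leq n+s$. They depend only on $I$ and on the pieces containing the $b_k$.

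By Step 1 we may assume that no $R_j$ vanishes identically in $t$. Analytic functions with vanishing Wronskian are linearly dependent, so the retained $\phi_k$ form a basis of the span of all $\phi_k$, $k\in I$. Put
$$\nu_1=\dots=\nu_s:=0,\qquad\nu_{s+j}:=\lambda_{k_j}+\frac{R_j'}{R_j}-\frac{R_{j-1}'}{R_{j-1}}.$$
Thus $\nu_{s+j}$ is the logarithmic derivative of the quotient of two consecutive Wronskians. By the classical factorization \cite{Po}, the operator $(\partial_t-\nu_K)\cdots(\partial_t-\nu_{s+1})$ annihilates the basis. Hence each of $u_0,u_-,u_+$ is the first member $y_1$ of a chain with the respective rates. These rates are real on the real axis, and $y_{s+1}=y_1^{(s)}$.

Each entry of the determinant $R_j$ has poles of order less than $n$, and only at the poles of one $\lambda_k$ and at infinity. So $R_j$, as a function of $t$, has $O(n^2)$ zeros and poles, counted with multiplicity. Let $Z\subset\mathbb C$ consist of the zeros and poles of all $R_j$ for the three chains, the preimages of the knots and of $\cal P$ under all $\ell_k$, and the zeros of the non-constant $\mu_k$. Then
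\begin{equation}\label{rates}
|Z|=O(n^3),\qquad|\nu_{s+j}(t)-\mu_{k_j}(t)|\leq\frac{Cn^2}{\operatorname{dist}(t,Z)}.
\end{equation}

\medskip\noindent\emph{Step 4: The exceptional event.}
Let $T:=n^2$. We claim that, outside an event of probability $O(1/n)$,
\begin{equation}\label{good}
\operatorname{dist}(Z,{\cal L}_0\cup{\cal L}_1)\geq n^5,\qquad
G:=\int_{-T-1}^{T+1}|u(t)|\,dt\leq n^4\|g\|_{L^1(Q)}.
\end{equation}
Write $\vx=\vx'+\tau\ve$ and $\vz=\vx'+\tau'\ve$ with $\vx'\perp\ve$. By polar coordinates, $(\ve,\vx',\tau,\tau')$ has the bounded density $(\tau'-\tau)^{d-1}$ on a bounded set. In particular, $(\vx,\ve)$ has a bounded density. Hence $|g1_Q|(\vx+\eta t\ve)$ has expectation $O(\|g\|_{L^1(Q)})$ for each $t$. The segment $|t|\leq T+1$ leaves $Q$ with probability $O(\eta T)$. Markov's inequality now gives the second claim.

For the first claim, fix $\ve$ and $\vx'$. Each $b_k$ is affine in $\tau$, and each $\mu_k(0)$ is piecewise affine in $\tau$ with $O(1)$ pieces. So the pieces containing the $b_k$ and the sets $I_0,I_\pm$ change at only $O(n^2)$ values of $\tau$. While they do not change, the set $\tau+\eta Z$ is constant, since $\ell_k(t)$ depends on $\tau$ and $t$ only through $\tau+\eta t$. Thus all these sets lie in one set $Z^*$ with $O(n^5)$ elements.

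Outside an event of probability $O(1/n)$, both $\tau$ and $\tau'$ have distance at least $n^{-6}$ from $Z^*$. In that case, the lines $\tau+e^{\ii\theta}\R$ and $\tau'+e^{-\ii\theta}\R$ come within $\eta n^5=n^{-15}$ of a given point of $Z^*$ with probability $O(n^{-9})$ with respect to $\theta$. Summation over $Z^*$ proves the claim. From now on we assume (\ref{good}).

\medskip\noindent\emph{Step 5: The fast parts are negligible.}
By (\ref{rates}) and (\ref{good}), we have $|\nu_{s+j}-\mu_{k_j}|\leq1$ within distance $T+2$ of the two lines. The functions $u_0,u_\pm$ are holomorphic within distance $T+2$ of ${\cal L}_0$. On $[-T-1,T+1]$ we have $u=u_0+u_-+u_+$, because no knot is crossed. Since a non-constant $\mu_k$ has its zero in $Z$,
\begin{equation}\label{affine}
|\mu_k(t)-\mu_k(0)|\leq n^{-5}|t|\,|\mu_k(0)|,\qquad t\in\mathbb C.
\end{equation}
Put $\kappa:=n^5$, $H:=(4l+1)n^3$ and $H':=H+n^3$. Both $H$ and $H'$ are $O(n^4)$. Let $J_-:=[-T-1,-T]$, $J_0:=[0,1]$ and $J_+:=[T,T+1]$. We write $\|\cdot\|_J$ for the norm of $L^1(J)$.

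Let $\vy=(y_1,\dots,y_K)$ be the chain of $u_0$, with the maximum norm $|\vy|$. Its rates satisfy $|\nu_j|\leq H-1$ on $[-T-1,T+1]$. Apply Lemma \ref{chain}(b) to $e^{-Ht}\vy$ with all $\Lambda_j=1$. Then use $|\vy'|\leq H|\vy|$ and Gronwall's inequality. This gives
\begin{equation}\label{slow}
|u_0(t)|\leq|\vy(t)|\leq e^{HT+O(n^4)}\|u_0\|_{J_0},\qquad -T-1\leq t\leq T+1.
\end{equation}

Next consider the chain of $u_-$, assuming $I_-\neq\emptyset$. Take $\Lambda_j:=1$ for $j\leq s$ and $\Lambda_{s+j}:=|\mu_{k_j}(0)|$. For $j>s$ we have, on $[-T-1,T+1]$,
$$|\nu_j+\Lambda_j|\leq2n^{-2}\Lambda_j,\qquad H'\leq\Big(1-\frac1{2n+4}\Big)\Lambda_j.$$
Lemma \ref{chain}(b), applied on $J_-$ after multiplication by $e^{-(t+T)}$, shows that $\max_jU_j(-T)\leq e^{O(n^3)}\|u_-\|_{J_-}$. Moreover $\nu_j+H'\leq-\Lambda_j/\kappa$ for $j>s$. So Lemma \ref{chain}(a), applied after multiplication by $e^{H'(t+T)}$, gives
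$$V(t):=\max_{j>s}U_j(t)\leq e^{O(n^3)-H'(t+T)}\|u_-\|_{J_-},\qquad-T\leq t\leq T+1.$$

We pass from $u_-^{(s)}$ to $u_-$ along the ray $t+\varrho e^{\ii\theta}$, $\varrho\geq0$, which stays within distance $T+1$ of ${\cal L}_0$. For $k\in I_-$,
$$\operatorname{Re}\big(e^{\ii\theta}\mu_k(t+\varrho e^{\ii\theta})\big)=\mu_k(t)\cos\theta+\mu_k'\varrho\cos2\theta\leq-\tfrac12|\mu_k(0)|.$$
Hence $\operatorname{Re}(e^{\ii\theta}(\nu_j+2))\leq-\Lambda_j/\kappa$ on the ray for $j>s$. Lemma \ref{chain}(a), with rates shifted by $2$, yields $|u_-^{(s)}(t+\varrho e^{\ii\theta})|\leq e^{-\varrho}V(t)$. By the choice of the $\pi_k$, the function $u_-$ and its first $s$ derivatives tend to zero along the ray. Integrating $s$ times from infinity, we get $|u_-(t)|\leq V(t)$.

The substitution $t\mapsto-t$ replaces $\mu_k(t)$ by $-\mu_k(-t)$, which is again non-increasing. So the same argument applies to $u_+$, and altogether
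\begin{equation}\label{fast}
|u_\pm(t)|\leq e^{O(n^3)-H'(T\mp t)}\|u_\pm\|_{J_\pm},\qquad-T-1\leq\pm t\leq T.
\end{equation}
This is trivially true if $I_\pm$ is empty.

Let $M:=\max\{\|u_-\|_{J_-},\|u_+\|_{J_+}\}$. By (\ref{fast}),
$$\|u_0\|_{J_0}\leq G+e^{O(n^4)-H'T}M,\qquad\|u_\mp\|_{J_\pm}\leq M/4.$$
Now use $u_\pm=u-u_0-u_\mp$ on $J_\pm$, estimate (\ref{slow}), and $(H'-H)T=n^5$. We find
$$M\leq G+e^{HT+O(n^4)}G+e^{O(n^4)-n^5}M+M/4.$$
Therefore $M\leq e^{HT+O(n^4)}G$. Inserting this in (\ref{fast}) and (\ref{slow}), we obtain
\begin{equation}\label{split}
|g(\vx)-u_0(0)|\leq e^{O(n^4)-n^5}G,\qquad|\vy(0)|\leq e^{O(n^6)}G.
\end{equation}

\medskip\noindent\emph{Step 6: Transport of the slow part.}
Continue the chain $\vy$ of $u_0$ along $\Gamma$. It satisfies $\vy'=A\vy$, where $A$ has the rates on the diagonal and ones directly above it. Within distance $1$ of $\Gamma$ we have $|t|=O(n^{20})$. By (\ref{affine}), the row sum norm of $A$ is at most $n^{20}$ there.

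Divide each edge of $\Gamma$ into $n^{41}$ equal steps. Number the nodes backwards, $t_0=t^*,\dots,t_S=0$, with $S=2n^{41}$. The steps have length at most $\frac12n^{-20}$. We have $\vy(t_{q+1})=F_q\vy(t_q)$ with
$$F_q=\sum_{j=0}^\infty A_j(t_q)\frac{(t_{q+1}-t_q)^j}{j!},\qquad A_0:=\operatorname{Id},\quad A_{j+1}:=A_j'+A_jA.$$
On the disc of radius $n^{-20}$ about a node, the fundamental matrix normalized at that node has norm at most $e$. Hence $|\vy(t^*)|\leq e^S|\vy(0)|$. By Cauchy's estimate, the $j$th term of the series has norm at most $e2^{-j}$.

Let $\tilde F_q$ be the sum of the terms with $j\leq n^{42}$. Both $F_q$ and $\tilde F_q$ have norm at most $3$, so
$$|\vy(0)-\tilde F_{S-1}\cdots\tilde F_0\,\vy(t^*)|\leq S\,3^S\,2^{-n^{42}}e^S|\vy(0)|.$$
We define $\Phi_{\vx,\vz,\theta}$ as the real part of the first component of $\tilde F_{S-1}\cdots\tilde F_0\,\vy(t^*)$. Then (\ref{subst}) follows from (\ref{split}) and (\ref{good}).

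\medskip\noindent\emph{Step 7: The format.}
Let $\vp(g,\vz)$ contain all weights. In addition, for each $k$ and each route, let it contain the real and imaginary parts of the derivatives of order $0,\dots,s$ of the branch at the point $\ell_k(t^*)=\vw_k\cdot\vz+c_k$. If this point is not in the final strip of the route, we use zeros. These are $O(n)$ numbers, and they do not depend on $\vx$ or $\theta$.

Fix $\vx,\vz,\theta$ and regard $\vp$ as a free variable. The numbers $v_k,b_k$ are linear in $\vp$. The pieces and the sets $I_0,I_\pm$ are decided by comparing each $b_k$ with the knots, and each possible $\mu_k(0)$ with the numbers $\pm4ln^3$, $l\leq n+2$. The routes of $\ell_k(\Gamma)$ and of the two rays are decided by the sign of $v_k$, the strips containing the vertices, and the side of each edge on which each point of $\cal P$ lies. Altogether these are the signs of $O(n^2)$ polynomials of degree at most two. Put $\Phi_{\vx,\vz,\theta}:=0$ if $\vx=\vz$, or if these signs show that some $v_k$ vanishes or some route is undefined.

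For every other sign vector, the retained indices, the routes and the polynomials $\pi_k$ are fixed. The entries of $A$ are then fixed rational functions of $(t,v,b)$ of degree $n^{O(1)}$. They have a common denominator $B$ of degree $n^{O(1)}$, a product of factors $\ell_k(t)-\zeta$ with $\zeta\in\cal P$ and of numerators of the $R_j$. Under (\ref{good}), $B$ does not vanish on $\Gamma$. By induction, $B^jA_j$ is a polynomial matrix of degree $jn^{O(1)}$. Thus the entries of $\tilde F_{S-1}\cdots\tilde F_0$ are rational in $\vp$ of degree $n^{O(1)}$.

The same holds for $\vy(t^*)$. Indeed, $y_j=(\partial_t-\nu_{j-1})\cdots(\partial_t-\nu_1)u_0$. For $k\in I_0$, the derivatives of order $i\leq s$ of the continuation of $\sigma_k\circ\ell_k$ at $t^*$ are $v_k^i$ times parameters. Those of order $i>s$ arise from the $s$th by multiplication with $(\partial_t+\lambda_k)^{i-s}1$. Hence $\Phi_{\vx,\vz,\theta}$ has format $(Cn,n^C)$.
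\end{proof}

\section{Sharpness due to Random Counterexamples}\label{secsharp}

Let $\psi\in C(\R^d)$ vanish outside $Q$ and be non-zero almost everywhere in $Q$. For a vector $\varepsilon$ of $N=m^d$ signs $\varepsilon_\vj\in\{-1,1\}$, put
$$\Psi_{m,\varepsilon}[\psi](\vx):=\sum_{\vj\in\{0,\dots,m-1\}^d}\varepsilon_\vj\,\psi(m\vx-\vj).$$
The next theorem says that nearly all of these functions are far from $\M_n$, even after a large fixed function is added. This will allow us to superpose all dyadic scales.

\begin{theorem}[Random Signs]\label{random}
Let $\sigma$ be of type E or P. There are $c,C_1>0$ with the following property. Let $C_0\geq C_1$, let $m$ be sufficiently large depending on $\sigma,\psi,C_0$, and put $N:=m^d$ and $n:=\lfloor N/(C_0\log N)\rfloor$. Then for each $F\in C(Q)$ with $\|F\|_{L^1(Q)}\leq e^{n/2}$, the inequality
\begin{equation}\label{close}
E(\M_n,F+\Psi_{m,\varepsilon}[\psi])_{1,Q}<c
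\end{equation}
holds for at most a fraction $2e^{-N/16}$ of all sign vectors $\varepsilon$.
\end{theorem}

\begin{proof}
For large $m$ we have $m\leq N\leq n^2$. Choose $b>0$ such that $|\psi|\geq3b$ on a subset of $Q$ of measure at least $0.9$, and put $c:=b/100$. Let $\Xi=(\xi,\vz,\theta)$ be uniformly distributed in $Q\times Q\times[\frac\pi{12},\frac\pi6]$, and consider the grid (\ref{grid}). A uniformly chosen point of this random grid is uniformly distributed in $Q$ and independent of $\vz$ and $\theta$. For type E, let $\Phi_\vj$ be as in Lemma \ref{typeE}. For type P, let $\Phi_\vj:=\Phi_{\vx_\vj,\vz,\theta}$.

Suppose that $\varepsilon$ satisfies (\ref{close}). Choose $g\in\M_n$ with $\|F+\Psi_{m,\varepsilon}[\psi]-g\|_{L^1(Q)}<c$. Since $\sigma$ is continuous, we may take its inner weights outside the null set of Theorem \ref{typeP}. For large $m$ we have $e^{-n}\|g\|_{L^1(Q)}<b$. Let $\vp$ be the parameter vector of $g$ from Lemma \ref{typeE} or Theorem \ref{typeP}. It depends on $\Xi$ but not on $\vj$. Call $\vj$ bad if
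$$|F(\vx_\vj)+\varepsilon_\vj\psi(\xi)-g(\vx_\vj)|\geq b\quad\text{or}\quad|g(\vx_\vj)-\Phi_\vj(\vp)|\geq b.$$
The expected fraction of bad indices is at most $1/100+C/n\leq1/50$. So, with probability at least $1/2$, we have $|\psi(\xi)|\geq3b$ and at most $N/4$ bad indices. In that case
\begin{equation}\label{agree}
\operatorname{sign}(\Phi_\vj(\vp)-F(\vx_\vj))=\varepsilon_\vj\operatorname{sign}\psi(\xi)\neq0\quad\text{for at least }3N/4\text{ indices }\vj.
\end{equation}

By averaging, there is one value of $\Xi$ such that at least half of the vectors $\varepsilon$ with (\ref{close}) satisfy (\ref{agree}) for some $\vp$. Fix it. By Lemma \ref{signs}, the left sides of (\ref{agree}) form at most $n^{C_2n}$ vectors, where $C_2$ depends only on $\sigma$ and $d$. By Hoeffding's inequality, each of them is compatible with at most a fraction $e^{-N/8}$ of all $\varepsilon$. With $C_1:=16C_2$ we have $n^{C_2n}\leq e^{N/16}$, and the assertion follows.
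\end{proof}

An abstract modulus of smoothness is a continuous, increasing, subadditive function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. It satisfies
\begin{equation}\label{subadd}
\omega(\lambda\delta)\leq(1+\lambda)\omega(\delta),\qquad\lambda,\delta>0.
\end{equation}
As in \cite{G}, we assume
\begin{equation}\label{odd}
\lim_{\delta\to0+}\omega(\delta)/\delta=\infty.
\end{equation}
For a lower bound at every $n$, we also use the condition
\begin{equation}\label{regular}
\sum_{j=1}^\infty\omega(2^{-j})\min\{1,2^j\delta\}\leq C\omega(\delta),\qquad0<\delta\leq1.
\end{equation}
Both hold for the Lipschitz moduli $\omega(\delta)=\delta^\gamma$, $0<\gamma<1$.

\begin{theorem}[Simultaneous Sharpness for Types E and P]\label{main}
Let $d,r\in\N$ and $k\in\N_0$. Let $\sigma\in C^k(\R)$ be of type E or P, and let $\omega$ be an abstract modulus of smoothness with (\ref{odd}). Then there are a function $f_\omega\in C^k(\R^d)$ with compact support in $\Omega$, a constant $c>0$ and an infinite set ${\cal N}\subset\N$ such that for all $1\leq p\leq\infty$
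\begin{equation}\label{smooth}
\omega_r(\partial^\beta f_\omega,\delta)_{p,\Omega}=O(\omega(\delta^r)),\qquad|\beta|=k,\quad\delta\to0+,
\end{equation}
and
\begin{equation}\label{lower}
\inf_{g\in\M_n}\|\partial^\alpha(f_\omega-g)\|_{X^p(\Omega)}\geq c\,h_n^{k-|\alpha|}\,\omega(h_n^r),\qquad|\alpha|\leq k,\quad n\in{\cal N}.
\end{equation}
If $\omega$ satisfies (\ref{regular}), one can take ${\cal N}=\N$.
\end{theorem}

\begin{proof}
Translations and dilations preserve $\M_n$ and, by (\ref{subadd}), change only the constants. So we may assume $Q\subset\Omega$. It suffices to prove (\ref{smooth}) for $p=\infty$ and (\ref{lower}) in $L^1(Q)$.

Put $\chi_j:=\omega(2^{-rj})$. We need an infinite set ${\cal J}\subset\N$ with
\begin{equation}\label{levels}
\sum_{j\in\cal J}\chi_j\min\{1,2^{rj}\delta\}\leq C\omega(\delta),\qquad0<\delta\leq1.
\end{equation}
Under (\ref{regular}), take ${\cal J}=\N$. Otherwise, use (\ref{odd}) to choose $\cal J$ so sparse that, from each element to the next, $\chi_j$ is at least halved and $2^{rj}\chi_j$ is at least doubled. Then the terms with $2^{-rj}\leq\delta$ sum to at most $2\omega(\delta)$. The others sum to at most twice the last of them, which is at most $4\omega(\delta)$ by (\ref{subadd}).

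Let $\psi(\vx):=\prod_{i=1}^d\exp(-1/(x_i(1-x_i)))$ on $(0,1)^d$ and $\psi:=0$ elsewhere. Each $\partial^\alpha\psi$ is continuous on $\R^d$. It is analytic and not identically zero on $(0,1)^d$, hence non-zero almost everywhere there. With independent, uniformly distributed sign vectors $\varepsilon^{(j)}$, define
$$f_\omega:=\sum_{j\in\cal J}\chi_j2^{-kj}\,\Psi_{2^j,\varepsilon^{(j)}}[\psi].$$
By (\ref{levels}) with $\delta=1$, the series converges in $C^k$, with a bound independent of the signs. For $|\beta|=k$, the $r$th modulus of the derivative $\partial^\beta$ of the $j$th term is at most $C\chi_j\min\{1,2^{rj}\delta^r\}$. So (\ref{levels}) gives (\ref{smooth}).

Fix $|\alpha|\leq k$. As noted in \cite{G}, $g\in\M_{n,\sigma}$ implies $\partial^\alpha g\in\M_{n,\sigma^{(|\alpha|)}}$. The function $\sigma^{(|\alpha|)}$ is again of type E or P. For $j\in\cal J$ write
$$\chi_j^{-1}2^{(k-|\alpha|)j}\,\partial^\alpha f_\omega=F_j+\Psi_{2^j,\varepsilon^{(j)}}[\partial^\alpha\psi].$$
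The function $F_j$ depends only on the signs of the other levels. Subadditivity gives $\chi_j\geq2^{-rj}\omega(1)$, so $\|F_j\|_{L^1(Q)}\leq C2^{(k+r)j}$.

Put $N_j:=2^{dj}$ and $n_j:=\lfloor N_j/(C_0\log N_j)\rfloor$, with $C_0$ large enough for all $|\alpha|\leq k$. For large $j$ we have $\|F_j\|_{L^1(Q)}\leq e^{n_j/2}$. Condition on the other levels and apply Theorem \ref{random} to $\sigma^{(|\alpha|)}$ and $\partial^\alpha\psi$. It shows that
\begin{equation}\label{levelbound}
\inf_{g\in\M_{n_j}}\|\partial^\alpha(f_\omega-g)\|_{L^1(Q)}\geq c\,2^{-(k-|\alpha|)j}\omega(2^{-rj})
\end{equation}
fails with probability at most $2e^{-N_j/16}$. These probabilities are summable. By the Borel--Cantelli lemma, there is almost surely a $j_0$ such that (\ref{levelbound}) holds for all $|\alpha|\leq k$ and all $j\in\cal J$ with $j\geq j_0$. Fix such signs, and take $j_0$ so large that $n_j\geq1$ for $j\geq j_0$.

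Since $h_{n_j}\leq C2^{-j}$, estimates (\ref{levelbound}) and (\ref{subadd}) give (\ref{lower}) with ${\cal N}:=\{n_j:j\in{\cal J},\,j\geq j_0\}$. If ${\cal J}=\N$ and $n\in\N$ is arbitrary, take the least $j\geq j_0$ with $n_j\geq n$. Then $\M_n\subset\M_{n_j}$. Also $h_n\leq C2^{-j}$, because either $j=j_0$ or $n>n_{j-1}$. So (\ref{lower}) holds for this $n$ as well.
\end{proof}

The case $k=0$ contains Theorems 3.3 and 3.4 of \cite{G}. For the logistic function, the case $r=1$, $p=\infty$ proves the conjecture in \cite[Section 4]{G}. The conjecture asks for a lower bound on the maximum over all derivatives of a given order, whereas (\ref{lower}) holds for each of them.

\section{Conclusions}

Let $\sigma$ be of type E or P and not a piecewise polynomial. Given $a>0$, choose an integer $r>ad$ and $\omega(\delta):=\delta^{ad/r}$. By Theorems \ref{direct} and \ref{main}, there is a continuous function $f$ on $\Omega=(0,1)^d$ with $\omega_r(f,\delta)_{\infty,\Omega}=O(\delta^{ad})$ and
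$$\frac{c}{(n[1+\log_2n])^{a}}\leq E(\M_n,f)_{p,\Omega}\leq\frac C{n^a}\qquad\text{for all }n\in\N,\ 1\leq p\leq\infty.$$
Thus no subsequence of widths achieves a better exponent.

Theorem \ref{random} with $F=0$, applied to the functions $m^{-r}\Psi_{m,\varepsilon}[\psi]$ with smooth $\psi$, also gives
$$\sup_{\|f\|_{C^r(Q)}\leq1}E(\M_n,f)_{1,Q}\geq c\,(n[1+\log_2n])^{-r/d}.$$
This extends the bound of Maiorov and Meir to both types. In particular, arbitrarily large weights do not enable shallow GELU networks to exceed the exponent $r/d$ of polynomial approximation.

Two questions are left open here. We do not know whether the logarithmic factor can be dropped for the logistic function, or for GELU with $d\geq2$. Also, softplus $\log(1+e^t)$ is not covered, although its derivative is of type E. The Wronskians of logistic functions are not rational multiples of their products, so the count of zeros in Step 3 does not carry over.

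\end{document}
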